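\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SL}{\mathtt{SL}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\CE}{\mathtt{CE}}
\newcommand{\nlo}{\underline{n}}
\newcommand{\nhi}{\overline{n}}

\title{\Large Cross-Entropy Is the Area Under the Social Loss Curve\\ of Competing Model-Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws predict that cross-entropy falls steadily as models grow. Yet Jagadeesan, Jordan, Steinhardt and Haghtalab showed that when model-providers compete, a better representation can leave users worse off. We identify the form in which scaling laws survive competition. Let $\SL_m$ be the equilibrium social loss with $m$ providers in their classification game. For every task, every function class and every choice of equilibria, $\sum_m \SL_m/m$ equals the best cross-entropy of an ensemble, up to an error of at most nine times the Bayes risk. The reason is that all equilibria track a single curve whose area is the cross-entropy, even with noisy users and unequal reputations. When users can resample the providers' outputs, equilibria lie exactly on this curve, for any loss function and already with two providers. In that setting we characterize the possible scaling trends: scale reduces every initial area under the curve, and nothing else constrains its effect. Finally, scale is guaranteed to help users if and only if their sensitivity to errors is exponentially distributed.
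\end{abstract}

\section{Introduction}

The case for building larger models rests on scaling laws, which say that cross-entropy decreases predictably with parameters and data \cite{K20,H22}. These laws describe one model. Users, however, typically choose among several providers, who build on the same pretrained representation and tune their predictors to win market share.

Jagadeesan, Jordan, Steinhardt and Haghtalab \cite{JJSH23} showed that this difference matters: improving the shared representation can increase the loss of users at equilibrium. Their theory covers unrestricted classifiers and noiseless users, with either equal reputations or two providers. They asked what happens for general function classes, general reputations, and regression and generative tasks. They also asked when monotonicity holds and, ultimately, what the scaling trends of a competitive market are. Behind these questions lies a basic one: \textit{does a scaling law imply anything about the welfare of users under competition?}

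We show that it does. Cross-entropy does not determine the social loss in any one market, but it determines the total across markets. Let $\SL_m$ be the social loss at any equilibrium with $m$ equally reputed providers and noiseless users, and let $\SL_1$ be the Bayes risk $\OPT$. Let $\CE$ be the least cross-entropy of an ensemble of available classifiers. For unrestricted classifiers, this is the conditional entropy of the label. We prove the \emph{area law}
\begin{equation}\label{eq:intro}
\CE-9\,\OPT\;\le\;\sum_{m=1}^\infty\frac{\SL_m}{m}\;\le\;\CE+\tfrac32\,\OPT .
\end{equation}
The sum is the area under the plot of social loss against $\log m$. The error is at most $9$ nats however large $\CE$ is, and the sum is within a constant factor of $\CE$ however small $\CE$ is.

The intuition is as follows. Fix the predictors on offer, and plot the loss of users against how selective they are. A provider that chases market share pushes down the \emph{area} under this plot, up to the level of selectivity that the market supports. Users experience the \emph{height} of the plot at that level. A better representation lets the market reach a smaller area, and a curve with a smaller area can still end at a greater height.

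We first make this precise for classification (Section~\ref{sec:class}). Each function class has a \emph{social loss curve}, defined by a convex program that involves no game. We bound the social loss of every equilibrium above and below in terms of this curve (Theorem~\ref{thm:curve}) and prove the area law (Theorem~\ref{thm:area}).

We then turn to arbitrary losses (Section~\ref{sec:general}). Equilibria converge to the curve as providers become small. They lie exactly on it, for any $m\ge2$, when providers offer generative models that users can resample (Theorem~\ref{thm:exact}). We determine which sequences of curves scaling can produce (Theorem~\ref{thm:trends}) and which user populations always benefit from scale (Theorem~\ref{thm:exp}).

Taken together, these results show that the reversals of \cite{JJSH23} obey a conservation law. Up to the stated errors, the harm that a better representation does in one market is offset by gains in less selective markets.

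\subsection{Related work}

Our results draw on work about \textit{competition between predictors} and about \textit{log-loss and area identities}.

\paragraph{Competition between predictors.} The closest work is \cite{JJSH23}, whose model builds on Ben-Porat and Tennenholtz \cite{BT17,BT19}. Einav and Rosenfeld \cite{ER25} study best responses and their welfare effects in a related classification game, with theory mainly for two providers. Wei, Shi and Zhang \cite{WSZ26} show that enlarging a pool of generative models can reduce welfare. Raghavan \cite{R24} analyzes symmetric equilibria among content producers and finds that the best model in isolation need not be the best under competition. In location games with many players, the distribution of players approaches that of the consumers \cite{OP86}. Frongillo et al.\ \cite{FHMT26} prove this with rates when consumers have unique favorites in a finite set of positions. Our bounds hold at every market size and for arbitrarily overlapping classifiers. To our knowledge, no earlier work equates aggregate equilibrium loss with cross-entropy or characterizes the welfare trends that scaling can produce.

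Summing the inequalities for a well-chosen deviation is the method of smoothness proofs \cite{R15}. Here it yields lower bounds on the loss as well as upper bounds. Theorem~\ref{thm:exp} is in the spirit of results showing that markets supply efficient quality or variety only for special demand systems \cite{S75,DM19}.

\paragraph{Log-loss and area identities.} For a fixed success probability $q$, one has $-\log q=\sum_k(1-q)^k/k$. Tajwar et al.\ \cite{T26} use this series and its truncations to connect likelihood with pass@$k$. In \eqref{eq:intro}, by contrast, the predictors change with $m$, are chosen strategically, and need not be independent or identically distributed. Our convex program is the Lagrangian of rate-distortion theory \cite{B72}, which also underlies rational inattention \cite{MM15}. Its water-filling solution for unrestricted classifiers is known \cite{E58,CDL19}. Our analysis of generative markets adapts the competitive optimality of log-optimal portfolios, due to Bell and Cover \cite{BC88}. Identities that integrate an error curve to an entropy are familiar in information theory \cite{AKB04,GSV05}.

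\section{Model}\label{sec:model}

We use the model of \cite{JJSH23}. A user $z=(x,y)$ has a representation $x$ and a label $y$, and is drawn from a finitely supported distribution. Each of $m\ge2$ providers picks a predictor $f_j$ from a finite class $\F$. Predictor $f$ gives user $z$ the loss $\ell_f(z)=\ell(f(x),y)\in[0,\infty)$. None of our bounds depends on the size of the population or of $\F$. Logarithms are natural.

A \emph{classification task} is one in which every loss is $0$ (``right'') or $1$ (``wrong''). This covers any number of labels and any family of deterministic classifiers, since such a family has finitely many behaviors on a finite population. It also covers tasks in which each user has a set of acceptable outputs.

\paragraph{User decisions.} Provider $j$ has a reputation $w_j>0$, where $\sum_jw_j=1$. Given a noise level $c>0$, user $z$ selects provider $j$ with probability
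\begin{equation}\label{eq:choice}
\frac{w_j\,e^{-\ell_{f_j}(z)/c}}{\sum_{i=1}^m w_i\,e^{-\ell_{f_i}(z)/c}} .
\end{equation}
The noiseless case $c=0$ is the limit of this rule. We call $\beta=1/c$ the \emph{sensitivity} of users.

\paragraph{Model-provider incentives.} The utility of a provider is the probability that it is selected. By an \emph{equilibrium} we mean a coarse correlated equilibrium: a distribution over profiles $(f_1,\dots,f_m)$ such that no provider gains in expectation by switching to a fixed predictor. Equilibria always exist, and they include all pure and mixed Nash equilibria.

\paragraph{Quality of market outcome for users.} The \emph{social loss} $\SL$ is the expected loss of a user at the provider that they select. The \emph{Bayes risk} is $\OPT=\min_{f\in\F}\E[\ell_f(z)]$.

\paragraph{Increases in scale.} We identify a predictor with its vector of losses on the users, and we say that $\F'$ \emph{improves} $\F$ if $\F\subseteq\F'$. Examples are refining the representation when predictors are unrestricted, adding features when predictors are linear, and enlarging the model family.

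\section{An Area Law for Classification}\label{sec:class}

We begin with an example (Section~\ref{sub:example}) and define the social loss curve (Section~\ref{sub:curve}). We then show that equilibria track this curve (Section~\ref{sub:char}), state the area law (Section~\ref{sub:area}), and compute the curve for unrestricted classifiers (Section~\ref{sub:all}). The proofs are in Appendix~\ref{app:class}.

\subsection{Simple mathematical example of the area law}\label{sub:example}

Take binary labels, unrestricted classifiers, equal reputations and $c=0$. Consider a value of $x$ whose less likely label has probability $\alpha$. At a pure equilibrium, the social loss on $x$ is $\alpha$ if $\alpha<1/m$ and $0$ if $\alpha>1/m$ \cite[Proposition~2]{JJSH23}.

The first example in \cite{JJSH23} refines a representation with $\alpha=0.4$ into one with $\alpha=0.4$ or $\alpha=0.2$, each with probability $1/2$. The refinement raises the social loss at $m=3$. The table shows all market sizes.
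\begin{center}
\begin{tabular}{l|cccccc|cc}
 & $\SL_1$ & $\SL_2$ & $\SL_3$ & $\SL_4$ & $\SL_5$ & $\SL_{\ge 6}$ & $\sum_m\SL_m/m$ & $H(Y\mid X)$\\\hline
coarse & 0.4 & 0.4 & 0 & 0 & 0 & 0 & 0.600 & 0.673\\
refined & 0.3 & 0.3 & 0.1 & 0.1 & 0 or 0.1 & 0 & 0.508 or 0.528 & 0.587
\end{tabular}
\end{center}
The area falls by $0.092$ or $0.072$, depending on the equilibrium at $m=5$. The entropy falls by $0.086$.

Next take a single value of $x$ and let $\alpha\to0$. The area is $\alpha(\log(1/\alpha)+\gamma_0+o(1))$, where $\gamma_0\approx0.577$ is Euler's constant, and the entropy is $\alpha(\log(1/\alpha)+1+o(1))$. The leading terms agree. The remaining terms show that an error of order $\OPT$ in \eqref{eq:intro} cannot be avoided.

\subsection{The social loss curve}\label{sub:curve}

The following definitions apply to any loss. An \emph{ensemble} is a distribution $\mu$ over $\F$. For $\beta\ge0$, let
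\[
k_\mu(z,\beta)=\E_{f\sim\mu}\big[e^{-\beta\ell_f(z)}\big],\qquad
V_\mu(\beta)=\E_z[-\log k_\mu(z,\beta)],\qquad
V(\beta)=\min_\mu V_\mu(\beta).
\]
The minimization is a convex program. The \emph{social loss curve} $S$ of $\F$ is the right derivative of $V$. We set $S(\beta)=\OPT$ for $\beta<0$.

To see the connection with competition, consider the ensemble $\bar\mu=\sum_jw_j\delta_{f_j}$ that the market offers. By \eqref{eq:choice}, the social loss at sensitivity $\beta$ is
\begin{equation}\label{eq:deriv}
\SL=V_{\bar\mu}'(\beta).
\end{equation}
A very small provider that picks $f$ earns a share proportional to $\E[e^{-\beta\ell_f}/k_{\bar\mu}]$, which is $-\partial V_{\bar\mu}(\beta)/\partial\bar\mu(f)$. Small providers therefore drive down $V_{\bar\mu}(\beta)$, whereas users care about its derivative.

For classification, let $q_\mu(z)$ be the probability that $f\sim\mu$ is right on $z$, and define
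\[
\CE=\min_\mu\E[-\log q_\mu(z)]\in[0,\infty].
\]
For unrestricted classifiers, $\CE=H(Y\mid X)$.

\begin{lemma}\label{lem:basic}
The curve $S$ is nonnegative and nonincreasing, $S(0)=\OPT$, and $\int_0^BS=V(B)$. Improving $\F$ weakly decreases $V(B)$ for every $B$. For classification, $\int_0^\infty S=\CE\ge\OPT$.
\end{lemma}

\subsection{Characterization of the equilibrium social loss for general function classes}\label{sub:char}

The argument about very small providers does not apply when $m$ is small. For noiseless users it does not apply at any $m$, because a single provider can capture a user outright. Nevertheless, the curve governs these markets too. Define the \emph{effective market sizes}
\[
\nlo=\frac1{\theta+(1-\theta)w_{\max}},\qquad
\nhi=\frac1{\theta+(1-\theta)w_{\min}},\qquad\text{where }\theta=e^{-1/c}\in[0,1).
\]
With equal reputations, the two coincide and lie within a factor of two of $\min(m,e^{1/c})$. If also $c=0$, both equal $m$.

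\begin{theorem}\label{thm:curve}
Consider any classification task, any $\F$ and any $m\ge2$. Suppose that $c=0$ or that $w_{\max}\le1/2$. Let $S^+=S(\log(\nlo/2))$ and $S^-=S(\log(3\nhi))$. Then every equilibrium satisfies
\[
S^+-22\,(\nhi/\nlo)\,(S^+-S^-)\;\le\;\SL\;\le\;S^+ .
\]
\end{theorem}

With equal reputations, the social loss is thus the height of the curve near $\min(\log m,1/c)$. The error is proportional to the drop of the curve over a window of length $\log 6$. In particular, having few providers and having noisy users affect welfare in the same way. The errors are also summable, because the curve drops by at most $\OPT$ in total. For $c=0$, the two bounds are within $\epsilon$ of each other for all but $66\,\OPT/\epsilon$ of the sizes $m=2,4,8,\dots$.

The proof plays two optimality conditions against each other. No provider gains by switching to a draw from an ensemble that minimizes $V_\mu(\beta)$. That ensemble, in turn, gains nothing by shifting weight to the providers' predictors. We add the two conditions and bound the sum user by user. Taking $\beta$ slightly below $\log\nlo$ gives the upper bound, and taking it slightly above $\log\nhi$ gives the lower bound.

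\subsection{Social loss across market sizes}\label{sub:area}

\begin{theorem}[Area law]\label{thm:area}
Consider any classification task and any $\F$, with equal reputations and $c=0$. For each $m\ge2$, let $\SL_m$ be the social loss of an arbitrary equilibrium with $m$ providers. Let $\SL_1=\OPT$ and $A_M=\sum_{m=1}^M\SL_m/m$. Then for every $M\ge2$,
\[
V(\log M)-9\,\OPT\;\le\;A_M\;\le\;V(\log M)+\tfrac32\,\OPT .
\]
Consequently \eqref{eq:intro} holds, and $\CE/10\le A_\infty\le\frac52\CE$. If each chosen equilibrium is a symmetric mixed Nash equilibrium, then $\CE\le A_\infty\le\CE+\frac12\OPT$.
\end{theorem}

\paragraph{Discussion.} Suppose that cross-entropy scales as $\CE=\Theta(N^{-a})$ in a resource $N$. Then $A_\infty=\Theta(N^{-a})$ with the same exponent, however erratically the individual $\SL_m$ behave. If $\CE/\OPT\to\infty$, as happens when the label is a long sequence of uncertain tokens, then $A_\infty/\CE\to1$. Moreover, improving $\F$ never raises a partial sum $A_M$ by more than $10.5\,\OPT$.

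A version of the law holds for noisy users and unequal reputations. Take any measurable family of markets and equilibria as in Theorem~\ref{thm:curve}, indexed by $t=\log\nlo\in(0,\infty)$ and satisfying $\nhi\le R\,\nlo$. Then $\int S^+dt=\CE+\OPT\log2$ and $\int(S^+-S^-)\,dt\le\OPT\log(6R)$. Hence $\int\SL\,dt$ is within $22R\log(6R)\,\OPT$ of $\CE$.

\subsection{The case of unrestricted classifiers}\label{sub:all}

\begin{proposition}\label{prop:all}
Let $\ell(\hat y,y)=\mathbf 1[\hat y\ne y]$, and let $\F$ contain all maps from representations to labels. Let $P_i(x)$ be the total conditional probability of the $i$ most likely labels given $x$. For $\beta>0$,
\[
S(\beta)=1-\E_x\Big[\max_{i\ge1}\frac{e^\beta P_i(x)}{e^\beta+i-1}\Big].
\]
Refining the representation weakly decreases $S(\beta)$ at every $\beta$.
\end{proposition}

In the stylized setup of \cite{JJSH23}, then, the curve itself never rises under refinement. Any reversal caused by a refinement comes from the gap between the curve and a market with finitely many classifiers. Its size is at most the error term in Theorem~\ref{thm:curve}. In general the curves themselves can cross, as we show next.

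\section{Exact Scaling Trends for Regression and Generative Tasks}\label{sec:general}

We now allow arbitrary losses. The proofs for this section are in Appendix~\ref{app:general}.

\paragraph{Specification of generative markets.} In a \emph{generative market}, provider $j$ chooses an ensemble $\mu_j$ and answers each query with a fresh draw from it. A user visits provider $j$ with probability $w_j$ and receives $f(x)$, where $f\sim\mu_j$. The user accepts with probability $e^{-\beta\ell_f(z)}$ and otherwise starts again. The user thus ends at the pair $(j,f)$ with probability proportional to $w_j\mu_j(f)e^{-\beta\ell_f(z)}$. This is exactly \eqref{eq:choice} when each $\mu_j$ is a point mass. Utilities, equilibria and social loss are defined as before, and \eqref{eq:deriv} holds with $\bar\mu=\sum_jw_j\mu_j$.

\subsection{Generalization to arbitrary losses}

\begin{theorem}\label{thm:exact}
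Consider any task with losses in $[0,\Lambda]$, any $\F$, any $m\ge2$ and any reputations. Let $\SL(\beta)$ be the social loss of an arbitrary equilibrium at sensitivity $\beta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] In the market of Section~\ref{sec:model}, let $\eta=(e^{\beta\Lambda}-1)w_{\max}$. For every $0<\delta\le\beta$,
\[
S(\beta+\delta)-\eta/\delta\;\le\;\SL(\beta)\;\le\;S(\beta-\delta)+\eta/\delta .
\]
\item[(b)] In a generative market, a pure equilibrium exists, and $\SL(\beta)=S(\beta)$ at every continuity point of $S$. Hence $\int_0^B\SL(\beta)\,d\beta=V(B)$ for all $B$. For classification, $S$ is continuous and
\[
\int_0^\infty\SL(\beta)\,d\beta=\CE .
\]
\end{enumerate}
\end{theorem}

In a generative market, a scaling law such as $\CE=E+CN^{-a}$ is therefore also a scaling law for the area under the equilibrium social loss, with the same $E$, $C$ and $a$. The reason for exactness is that an optimal ensemble guarantees provider $j$ a share of at least $w_j$, whatever its rivals do. These guarantees add up to the whole market, so all of them must be tight.

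\subsection{Characterization of the possible scaling trends}

By Lemma~\ref{lem:basic}, scale reduces every initial area under the curve. The next result says that there is no other constraint.

\begin{theorem}\label{thm:trends}
Let $T_1,\dots,T_N:[0,B]\to[0,\infty)$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, there is a task with classes $\F_1\subseteq\dots\subseteq\F_N$ whose social loss curves satisfy $\int_0^B|S_i-T_i|\le\epsilon$ for all $i$.
\item[(ii)] Each $T_i$ is nonincreasing, and $\int_0^\beta T_1\ge\dots\ge\int_0^\beta T_N$ for every $\beta\in[0,B]$.
\end{enumerate}
In (i), one can take predictors to be unrestricted, with each representation adding one feature to the previous one.
\end{theorem}

In other words, scale acts on social loss curves by weak majorization. In the construction, the provider must generate a bit string, and the loss depends on the length of the correct prefix. Each new feature unlocks a new way of scoring that prefix.

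\subsection{Generalization to heterogeneous users}

Finally, let each user have their own sensitivity $\beta\sim\nu$, independent of $z$. Here $\nu$ is a distribution on $(0,\infty)$ with finite mean. A single market now averages over many sensitivities, so the area law has a chance to protect it.

\begin{theorem}\label{thm:exp}
Fix any $m\ge2$ and any reputations in a generative market.
\begin{enumerate}
\item[(a)] If $\nu$ is exponential, then for every task and every $\F$, every equilibrium minimizes the social loss over all profiles. In particular, improving $\F$ never increases the equilibrium social loss.
\item[(b)] If $\nu$ is not exponential, there is a binary classification task with classes $\F\subset\F'$ such that $\F'$ has strictly lower Bayes risk, and every equilibrium for $\F'$ has strictly higher social loss than every equilibrium for $\F$.
\end{enumerate}
\end{theorem}

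The intuition is that the market minimizes $\int_0^\infty V_{\bar\mu}'(t)\,\Prob[\beta>t]\,dt$, while the social loss is $\int V_{\bar\mu}'(t)\,\nu(dt)$. The two weightings are proportional exactly when $\nu$ has a constant hazard rate.

Part (a) is stable under changes to $\nu$. Let $H(t)=\Prob[\beta\le t]/\E[\min(\beta,t)]$. Since $V'_{\bar\mu}$ is nonnegative and nonincreasing, it is a nonnegative mixture of indicators of intervals $[0,t]$, with $t\le\infty$. The ratio of the social loss to the market's objective therefore lies between $\inf H$ and $\sup H$. Hence every equilibrium is within a factor $\sup H/\inf H$ of optimal. If $\nu$ is uniform on an interval $(0,B)$, this factor is $2$.

\section{Discussion of Model Assumptions}

\subsection{Assumptions on user decisions}

Theorems~\ref{thm:curve}, \ref{thm:area} and \ref{thm:exact}(a) use the choice rule of \cite{JJSH23} unchanged. Theorems~\ref{thm:exact}(b) and \ref{thm:exp} assume that users react to realized outputs and can ask again. If users instead judge a randomized classifier by its expected loss, as in the experiments of \cite{JJSH23}, then losses are fractional, and Theorem~\ref{thm:exact}(a) applies in place of Theorem~\ref{thm:curve}. The lower bound in Theorem~\ref{thm:curve} weakens as $\nhi/\nlo$ grows, while the upper bound does not depend on this ratio.

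\subsection{Assumptions on representations and losses}

All providers share one class $\F$ and compete only through their predictions. Theorems~\ref{thm:curve}--\ref{thm:exact} concern one class at a time, so they can also be used to compare representations that are not nested. The quantity $\CE$ is an optimum over ensembles, and it may be lower than the cross-entropy of a particular trained model. The construction for Theorem~\ref{thm:trends} gives large losses to rare users. A fixed loss function may impose further constraints, as Proposition~\ref{prop:all} shows.

\section{Discussion}

Competition can break the monotonicity of scaling trends in a single market, but it preserves an area under the social loss, and for classification that area is the cross-entropy. This suggests a way to evaluate a representation for competitive use: compute its social loss curve, which requires convex optimization over ensembles and no equilibrium computation.

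Several questions remain. We have not optimized the constants $9$ and $22$. We do not know an analogue of Theorem~\ref{thm:curve} for graded losses and noiseless users. It would also be interesting to learn whether an area law holds when providers have different representations or set prices.

\begin{thebibliography}{FHMT26}
\small
\bibitem[AKB04]{AKB04} A.~Ashikhmin, G.~Kramer, and S.~ten Brink. Extrinsic information transfer functions: Model and erasure channel properties. \emph{IEEE Trans.\ Inf.\ Theory}, 2004.
\bibitem[BC88]{BC88} R.~Bell and T.~M. Cover. Game-theoretic optimal portfolios. \emph{Management Science}, 1988.
\bibitem[BT17]{BT17} O.~Ben-Porat and M.~Tennenholtz. Best response regression. \emph{NeurIPS}, 2017.
\bibitem[BT19]{BT19} O.~Ben-Porat and M.~Tennenholtz. Regression equilibrium. \emph{EC}, 2019.
\bibitem[Bla72]{B72} R.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans.\ Inf.\ Theory}, 1972.
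\bibitem[CDL19]{CDL19} A.~Caplin, M.~Dean, and J.~Leahy. Rational inattention, optimal consideration sets, and stochastic choice. \emph{Review of Economic Studies}, 2019.
\bibitem[DM19]{DM19} S.~Dhingra and J.~Morrow. Monopolistic competition and optimum product diversity under firm heterogeneity. \emph{Journal of Political Economy}, 2019.
\bibitem[ER25]{ER25} O.~Einav and N.~Rosenfeld. A market for accuracy: Classification under competition. \emph{ICML}, 2025.
\bibitem[Ero58]{E58} V.~Erokhin. $\varepsilon$-entropy of a discrete random variable. \emph{Theory Probab.\ Appl.}, 1958.
\bibitem[FHMT26]{FHMT26} R.~Frongillo, M.~Hsu, M.~Monroe, and A.~Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans.\ Inf.\ Theory}, 2005.
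\bibitem[H+22]{H22} J.~Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
\bibitem[JJSH23]{JJSH23} M.~Jagadeesan, M.~I. Jordan, J.~Steinhardt, and N.~Haghtalab. Improved Bayes risk can yield reduced social welfare under competition. \emph{NeurIPS}, 2023. arXiv:2306.14670.
\bibitem[K+20]{K20} J.~Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem[MM15]{MM15} F.~Mat\v{e}jka and A.~McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. \emph{American Economic Review}, 2015.
\bibitem[OP86]{OP86} M.~J. Osborne and C.~Pitchik. The nature of equilibrium in a location model. \emph{International Economic Review}, 1986.
\bibitem[Rag24]{R24} M.~Raghavan. Competition and diversity in generative AI. arXiv:2412.08610, 2024.
\bibitem[Rou15]{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 2015.
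\bibitem[Spe75]{S75} A.~M. Spence. Monopoly, quality, and regulation. \emph{Bell Journal of Economics}, 1975.
\bibitem[T+26]{T26} F.~Tajwar, G.~Zeng, et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
\bibitem[WSZ26]{WSZ26} X.~Wei, M.~Shi, and X.~Zhang. Market games for generative models: Equilibria, welfare, and strategic entry. arXiv:2602.17787, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Additional Results and Proofs for Section~\ref{sec:class}}\label{app:class}

We establish properties of the curve in Appendix~\ref{app:curve} and the two main equilibrium bounds in Appendix~\ref{app:char}. The area law and Proposition~\ref{prop:all} follow in Appendices~\ref{app:area} and~\ref{app:all}.

\subsection{Properties of the social loss curve}\label{app:curve}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each $V_\mu$ is concave and nondecreasing with $V_\mu(0)=0$, so the same holds for $V$. Point masses give $V(\beta)\le\beta\,\OPT$. The inequality $-\log k\ge1-k$ gives $V(\beta)\ge\beta\,\OPT-O(\beta^2)$. This proves the first sentence. The second holds because the minimum is taken over a larger set.

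For classification, $V_\mu(\beta)$ increases to $\E[-\log q_\mu]$ as $\beta\to\infty$, so $V(\infty)\le\CE$. Conversely, take $\beta_i\to\infty$ with minimizers $\mu_i$ converging to some $\mu$. For each fixed $\beta$, we have $V_\mu(\beta)=\lim_iV_{\mu_i}(\beta)\le V(\infty)$. Letting $\beta\to\infty$ gives $\CE\le V(\infty)$. Finally, $-\log q\ge1-q$ gives $\CE\ge\OPT$.
\end{proof}

For the rest of this appendix, the task is a classification task. For $\beta>0$, put $h=1/(e^\beta-1)$. Then
\[
V_\mu(\beta)=\E\log\frac{1+h}{h+q_\mu},\qquad V'_\mu(\beta)=\E[s_\beta(q_\mu)],\qquad
s_\beta(q):=\frac{1-q}{1-q+e^\beta q}=\frac{h(1-q)}{h+q}.
\]
By strict convexity, all minimizers $\mu$ of $V_\mu(\beta)$ share the same function $q_\mu$, which we call $q^\beta$. By uniqueness and compactness, $q^\beta$ is continuous in $\beta$. Its first-order condition is
\begin{equation}\label{eq:foc}
\E\Big[\frac{q_\mu-q^\beta}{h+q^\beta}\Big]\le0\quad\text{for every ensemble }\mu .
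\end{equation}
Define $v(\beta)=\E[s_\beta(q^\beta)(1-s_\beta(q^\beta))]$.

\begin{lemma}\label{lem:curv}
The curve $S$ is continuous, $S(\beta)=\E[s_\beta(q^\beta)]$ for $\beta>0$, and $\int_0^\infty v\le\OPT$. If $\log3\le\delta\le\beta$, then $v(\beta)\le2.6\,(S(\beta-\delta)-S(\beta))$.
\end{lemma}

\begin{proof}
Let $\mu$ be a minimizer at $\beta$. Then $V_\mu\ge V$ with equality at $\beta$, so $\E[s_\beta(q^\beta)]$ is a supergradient of $V$ at $\beta$. It is continuous in $\beta$, so it is the derivative of $V$. Continuity at $0$ holds because the right derivative of $V$ is right-continuous.

Since $\partial_\beta s_\beta=-s_\beta(1-s_\beta)$, we have $V_\mu''(\beta)=-v(\beta)$. The function $V_\mu-V$ has a minimum at $\beta$, so $v(\beta)\le-S'(\beta)$ wherever $S$ is differentiable. As $S$ is monotone, $\int v\le\int(-S')\le\OPT$.

For the last claim, write $s=s_\beta(q^\beta)$. For $t\in[0,\beta]$,
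\[
s_{\beta-t}(q^\beta)-s=\frac{s(1-s)(e^t-1)}{1-s+se^t}\ge s(1-s)(1-e^{-t}).
\]
Taking expectations and integrating over $t\in[0,\delta]$ gives
\[
\delta S(\beta-\delta)\ge V(\beta)-V(\beta-\delta)\ge V_\mu(\beta)-V_\mu(\beta-\delta)\ge\delta S(\beta)+(\delta-1+e^{-\delta})\,v(\beta).
\]
The ratio $\delta/(\delta-1+e^{-\delta})$ is decreasing in $\delta$ and is below $2.6$ at $\delta=\log3$.
\end{proof}

\subsection{Proofs for Section~\ref{sub:char}}\label{app:char}

\paragraph{Gains from deviating.} Fix a user and a profile. Let $W$ be the total reputation of the providers that are right. Holding the other providers fixed, let $r_j$ and $t_j$ be the probabilities that the user selects $j$ if $j$ is right and if $j$ is wrong, respectively. Let $g_j=r_j-t_j$, and set
\[
L=\sum_{j\text{ wrong}}t_j,\qquad \Gamma_0=\sum_{j\text{ wrong}}g_j,\qquad \Gamma_1=\sum_{j\text{ right}}g_j .
\]
From now on, expectations are over both the user and the equilibrium profile, so $\SL=\E[L]$.

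Suppose that provider $j$ switches to a draw from an ensemble that is right on this user with probability $q$. It gains $qg_j$ if it was wrong and $-(1-q)g_j$ if it was right. At an equilibrium, the expected gain of each provider is nonpositive. Also, $W=q_{\bar\mu}$ for the ensemble $\bar\mu=\sum_jw_j\delta_{f_j}$, so \eqref{eq:foc} applies to $W$. Adding these inequalities for $q=q^\beta$ gives
\begin{equation}\label{eq:T}
\E[T]\le0,\qquad\text{where}\quad T:=q\,\Gamma_0-(1-q)\,\Gamma_1+\frac{W-q}{h+q}.
\end{equation}

We will bound $T$ for each fixed user and profile. It suffices to prove such pointwise bounds for $\theta>0$. The case $\theta=0$ follows by letting $\theta\downarrow0$ with the profile and the number $q$ held fixed.

Let $b=\theta/(1-\theta)$, and put
\[
\varepsilon=\frac1{\nlo}=\frac{b+w_{\max}}{1+b},\qquad a=\frac1{\nlo-1}=\frac{b+w_{\max}}{1-w_{\max}},\qquad Z=\min(1,W+\varepsilon).
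\]
We claim that
\begin{equation}\label{eq:gains}
L=\frac{b(1-W)}{b+W},\qquad
\Gamma_0+L\ge\frac{1-W}{Z},\qquad
\Gamma_0\ge\frac{1-W}{a+W},\qquad
\Gamma_1\le\frac{W}{b+W}.
\end{equation}
A wrong provider has $t_j=w_jb/(b+W)$ and $r_j=w_j(1+b)/(b+W+w_j)$. We have $r_j\ge w_j/Z$, because $W+w_j\le1$ and $w_j\le w_{\max}$. This gives the first two claims. A wrong provider also has
\[
\frac{w_j}{g_j}=b+W+\frac{w_j(1+b)(b+W)}{b+W-bw_j}\le b+W+\frac{w_j(1+b)}{1-w_j}\le a+W,
\]
which gives the third. A right provider has $r_j=w_j(1+b)/(b+W)$ and $t_j\ge w_jb/(b+W)$, which gives the fourth.

\begin{lemma}[Upper bound]\label{lem:upper}
If $c=0$ or $w_{\max}\le1/2$, then every equilibrium has $\SL\le S(\log(\nlo/2))$.
\end{lemma}

\begin{proof}
\emph{Case 1: $\nlo>2$.} Take $\beta=\log(\nlo/2)$, so that $h=2a/(1-a)$, and write $s=s_\beta(q)$. By \eqref{eq:T} and Lemma~\ref{lem:curv}, it suffices to show that $T+s-L\ge0$. Let $\tau=b/(b+W)$. By \eqref{eq:gains},
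\[
T+s-L\ge\frac{q(1-W)}{a+W}+\frac{W-q+h(1-q)}{h+q}-(1-\tau)(1-q)-\tau(1-W).
\]
The right side is affine in $\tau$, and $0\le\tau\le a/(a+W)$ because $b\le a$. So we multiply it by $(a+W)(h+q)$ and check the two endpoints. At $\tau=0$, using $h\ge2a$, we get
\[
(q-W)^2+hq(1-W)+a(W-2q+q^2)\ge(1+a)(q-W)^2+aW(1-W)\ge0 .
\]
At $\tau=a/(a+W)$, using $h-a-ah=a$, we get
\[
(q-W)^2+(h-a-ah)(q-W)-aq(1-W)+hW(1-q)=(q-W)^2+(h-a)W(1-q)\ge0 .
\]

\emph{Case 2: $\nlo\le2$.} We must show that $\SL\le\OPT$. Let $q$ be the indicator that a Bayes optimal predictor is right. It suffices to find constants $\alpha_j\ge0$, independent of the user and the profile, such that
\begin{equation}\label{eq:alpha}
q\sum_{j\text{ wrong}}\alpha_jg_j-(1-q)\sum_{j\text{ right}}\alpha_jg_j\;\ge\;qL-(1-q)(1-L)=L-(1-q).
\end{equation}
Indeed, the left side has nonpositive expectation, and the right side has expectation $\SL-\OPT$.

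If $c=0$, take $\alpha_j=1$. When $W=0$, we have $L=1$ and the left side is $q(m-1)\ge q$. When $W>0$, we have $L=0$ and the left side is at least $-(1-q)$.

If $c>0$ and $w_{\max}\le1/2$, take $\alpha_j=\frac{w+\theta(1-w)}{(1-\theta)(1-w)}$, where $w=w_j$. The other providers contribute some $D\in[\theta(1-w),1-w]$ to the denominator of \eqref{eq:choice}. Thus $r_j=w/(w+D)$ and $t_j=\theta w/(\theta w+D)$, and
\[
\frac{\alpha_jg_j}{t_j}=\frac{w+\theta(1-w)}{\theta(1-w)}\cdot\frac{D}{w+D}\ge1,\qquad
\frac{\alpha_jg_j}{r_j}=\frac{w+\theta(1-w)}{1-w}\cdot\frac{D}{\theta w+D}\le\frac{w+\theta(1-w)}{\theta w+1-w}\le1 .
\]
Since $\sum_{j\text{ wrong}}t_j=L$ and $\sum_{j\text{ right}}r_j=1-L$, this proves \eqref{eq:alpha}.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $e^\beta\ge2\nhi+1$, then every equilibrium has
\[
\SL\ge S(\beta)-\Big(2+\frac{2(e^\beta-1)}{\nlo}\Big)v(\beta).
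\]
\end{lemma}

\begin{proof}
Write $s=s_\beta(q)$, $d=h+q$ and $\Delta=L+T-s$. By \eqref{eq:T} and Lemma~\ref{lem:curv}, it suffices to show that $\Delta\ge-(2+2\varepsilon/h)\,s(1-s)$.

The hypothesis says that $h\le(b+w_{\min})/(2+2b)$. In particular, $h\le\varepsilon$. Let $p=(2+b)W/(b+W)$. Then $p\le2$. Also $ph\le W$, because either $W=0$ or $W\ge w_{\min}$. Hence $W-ph\ge\widetilde W:=\max(W-2h,0)$.

We can write
\[
\Delta=q(\Gamma_0+L)+(1-q)(L-\Gamma_1)+\frac{(1-q)(W-h)-q(1-W)}{d}.
\]
By \eqref{eq:gains}, $\Gamma_0+L\ge(1-W)/Z$ and $L-\Gamma_1\ge1-p$. Therefore
\begin{align}
d\,\Delta&\ge q(1-W)\frac{d-Z}{Z}+(1-q)(q-pq+W-ph)\notag\\
&\ge q(1-W)\frac{d-Z}{d}+(1-q)(\widetilde W-q),\label{eq:mid}
\end{align}
where the second line uses $\frac{d-Z}{Z}-\frac{d-Z}{d}=\frac{(d-Z)^2}{dZ}\ge0$.

Next we claim that $(q-W)(d-Z)\ge-\varepsilon(1-q)$. The left side can be negative in only two cases. If $q>W$ and $d<Z$, then $q-W\le Z-W\le\varepsilon$ and $Z-d\le1-q$. If $q<W$ and $d>Z$, then $W-q\le1-q$ and $d-Z\le d-W\le h\le\varepsilon$. This proves the claim. Adding $(1-q)(d-Z)$ to both sides gives
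\[
(1-W)(d-Z)\ge(1-q)(d-Z-\varepsilon).
\]
We substitute this into \eqref{eq:mid} and use $q/d\le1$, $\widetilde W\ge0$ and $Z-\widetilde W\le\varepsilon+2h$:
\[
d\,\Delta\ge(1-q)\Big(\widetilde W-\frac qd(Z+\varepsilon)\Big)\ge\frac{q(1-q)}{d}\big(\widetilde W-Z-\varepsilon\big)\ge-(2h+2\varepsilon)\frac{q(1-q)}{d}.
\]
Since $s(1-s)=h(1+h)\,q(1-q)/d^2$, the required bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $R=\nhi/\nlo\ge1$ and $\beta=\log(3\nhi)$. Since $\nhi\ge1$, Lemma~\ref{lem:lower} gives $\SL\ge S^--(2+6R)\,v(\beta)$. Let $\delta=\min(\beta,\log(6R))$, which is at least $\log 3$. Then $S(\beta-\delta)=S^+$, so Lemma~\ref{lem:curv} gives $v(\beta)\le2.6\,(S^+-S^-)$. Thus
\[
S^+-\SL\le(6.2+15.6R)(S^+-S^-)\le22R\,(S^+-S^-).\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sub:area}}\label{app:area}

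\begin{proof}[Proof of Theorem~\ref{thm:area}]
Here $\nlo=\nhi=m$.

\paragraph{Proof of upper bound.} By Lemma~\ref{lem:upper}, $\SL_2\le\OPT$. For $m\ge3$, the same lemma and the monotonicity of $S$ give $\SL_m/m\le\int_{m-1}^mS(\log(u/2))\,du/u$. Summing gives $A_M\le\frac32\OPT+V(\log(M/2))$.

\paragraph{Proof of lower bound.} For $m\ge2$, let $I_m=[\log(2m+1),\log(2m+3)]$. This interval has length at most $1/m$. For $\beta\in I_m$, Lemma~\ref{lem:lower} applies, and its coefficient is at most $2+2(2m+2)/m\le8$. Hence $\SL_m/m\ge\int_{I_m}(S-8v)$. Summing and applying Lemma~\ref{lem:curv},
\[
A_M\ge\OPT+V(\log(2M+3))-V(\log5)-8\,\OPT\ge V(\log M)-9\,\OPT ,
\]
because $V(\log 5)\le\OPT\log5\le2\,\OPT$. Letting $M\to\infty$ in both bounds gives \eqref{eq:intro}. The multiplicative bounds follow from $\OPT\le A_\infty$ and $\OPT\le\CE$.

\paragraph{Symmetric equilibria.} Suppose that $m-1$ rivals draw independently from $\mu$. Fix a user, let $q=q_\mu(z)$, and let $J\sim\mathrm{Binomial}(m-1,q)$. The gain from being right rather than wrong on this user is
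\[
\E\Big[\frac1{J+1}\Big]-\frac{(1-q)^{m-1}}m=\frac1m\sum_{i=0}^{m-2}(1-q)^i .
\]
Define the convex function $Q_n(\mu)=\sum_{i=1}^n\E[(1-q_\mu)^i]/i$, and let $Q_n^*$ be its minimum. By the display, the conditions for a symmetric Nash equilibrium $\mu_m$ are exactly the first-order conditions for minimizing $Q_{m-1}$. We have $Q_1^*=\OPT$, and $Q_n^*\uparrow\CE$ by the compactness argument in Lemma~\ref{lem:basic}. Also, $\SL_m=\E[(1-q_{\mu_m})^m]$.

Evaluating $Q_m$ at $\mu_m$ gives $Q_m^*\le Q_{m-1}^*+\SL_m/m$. Summing over $m\ge2$ gives $\CE\le A_\infty$. For $m\ge3$,
\[
Q_{m-1}^*=Q_{m-2}(\mu_m)+\frac{\E[(1-q_{\mu_m})^{m-1}]}{m-1}\ge Q^*_{m-2}+\frac{\SL_m}m .
\]
Summing over $m\ge3$ gives $\CE\ge A_\infty-\SL_2/2\ge A_\infty-\OPT/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sub:all}}\label{app:all}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
The minimization defining $V(\beta)$ separates over $x$. Fix $x$ and let $p$ be the conditional distribution of the label. We must maximize $\sum_yp_y\log(h+q_y)$ over distributions $q$. The first-order conditions give $q_y=\max(p_y/\lambda-h,0)$ for some $\lambda>0$. Since $\sum_yq_y=1$, we have $\lambda=\max_U\,(p(U)-\lambda h|U|)$, where $U$ ranges over sets of labels. Equivalently, $\lambda=\max_Up(U)/(1+h|U|)$. Therefore
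\[
\sum_yp_y\big(1-s_\beta(q_y)\big)=\sum_yp_y\frac{(1+h)q_y}{h+q_y}=(1+h)\lambda=\max_U\frac{e^\beta p(U)}{e^\beta+|U|-1}.
\]
With Lemma~\ref{lem:curv}, this proves the formula. The last expression is convex in $p$. The conditional distribution given a coarse representation is an average of those given a finer one, so Jensen's inequality proves monotonicity.
\end{proof}

\section{Additional Results and Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{Equilibria of generative markets and proof of Theorem~\ref{thm:exact}}

We treat heterogeneous users directly, since a common sensitivity is the case where $\nu$ is a point mass. Let $\Phi(\mu)=\int V_\mu(\beta)\,\nu(d\beta)$. This function is finite and continuous, because losses are bounded and $\nu$ has finite mean. The next proof follows the idea of \cite{BC88}.

\begin{lemma}\label{lem:gen}
In a generative market, the profile in which all providers choose the same minimizer $\mu^*$ of $\Phi$ is an equilibrium. In every equilibrium, $\bar\mu$ minimizes $\Phi$ almost surely.
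\end{lemma}

\begin{proof}
For an ensemble $\mu$, let $\rho_\mu=k_\mu/k_{\mu^*}$, viewed as a function of $(z,\beta)$. Optimality of $\mu^*$ gives $\E[t^{-1}\log(1+t(\rho_\mu-1))]\le0$ for $0<t\le1/2$. The integrand is at least $-2\log2$, and it increases to $\rho_\mu-1$ as $t\downarrow0$. By monotone convergence, $\E[\rho_\mu]\le1$.

If all rivals choose $\mu^*$, then choosing $\mu$ gives provider $j$ the utility $\E[w_j\rho_\mu/(w_j\rho_\mu+1-w_j)]$. The integrand is concave and increasing in $\rho_\mu$, so this is at most $w_j$. This proves the first claim.

Now take any equilibrium, and let $\bar\mu_{-j}=\sum_{i\ne j}w_i\mu_i/(1-w_j)$. Switching to $\mu^*$ gives provider $j$ the utility
\[
\E\Big[\frac{w_j}{w_j+(1-w_j)\rho_{\bar\mu_{-j}}}\Big]\ge w_j .
\]
The inequality holds because the integrand is strictly convex and strictly decreasing in $\rho_{\bar\mu_{-j}}$. Equality requires $\rho_{\bar\mu_{-j}}=1$ almost surely. The equilibrium utilities sum to $1=\sum_jw_j$, so equality holds for every $j$. Since $\sum_j(1-w_j)\bar\mu_{-j}=(m-1)\bar\mu$, we get $\rho_{\bar\mu}=1$ almost surely. Hence $\Phi(\bar\mu)=\Phi(\mu^*)$ almost surely.
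\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\beta$ and an equilibrium. Let $\phi(t)$ be the expectation of $V_{\bar\mu}(t)$ over the equilibrium profile. Then $\phi$ is concave, $\phi\ge V$, and $\phi'(\beta)=\SL(\beta)$ by \eqref{eq:deriv}. Suppose that $\phi(\beta)\le V(\beta)+\eta$. Then
\[
V(\beta\pm\delta)\le\phi(\beta\pm\delta)\le V(\beta)+\eta\pm\delta\,\SL(\beta).
\]
We also have $V(\beta+\delta)-V(\beta)\ge\delta S(\beta+\delta)$ and $V(\beta)-V(\beta-\delta)\le\delta S(\beta-\delta)$. Together, these give the two inequalities in (a).

For (a), it remains to check the supposition. Let $\mu^*$ minimize $V_\mu(\beta)$. A deviation by one provider raises the denominator $k_{\bar\mu}$ of \eqref{eq:choice} by at most $w_{\max}(1-e^{-\beta\Lambda})\le\eta k_{\bar\mu}$. So switching to a draw from $\mu^*$ gives provider $j$ at least $w_j\E[k_{\mu^*}/k_{\bar\mu}]/(1+\eta)$. Summing over $j$ gives $\E[k_{\mu^*}/k_{\bar\mu}]\le1+\eta$. Hence $\phi(\beta)-V(\beta)=\E\log(k_{\mu^*}/k_{\bar\mu})\le\eta$.

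For (b), Lemma~\ref{lem:gen} gives existence and shows that $\phi(\beta)=V(\beta)$. The two inequalities then hold with $\eta=0$, and we let $\delta\to0$. The monotone function $S$ has at most countably many discontinuities, so the remaining claims follow from Lemmas~\ref{lem:basic} and~\ref{lem:curv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trends}}

\begin{proof}
By Lemma~\ref{lem:basic}, the curves of nested classes have the properties in (ii). These properties pass to continuous $L^1$ limits, so (i) implies (ii).

Now assume (ii), and let $U_i(\beta)=\int_0^\beta T_i$. It suffices to construct tasks for which $V_i\to U_i$ uniformly on $[0,B]$. By concavity, this gives $S_i\to T_i$ on $(0,B)$. Since the integrals also converge, Scheff\'e's lemma then gives convergence in $L^1$.

\paragraph{Scoring rules.} The function $U_i$ is concave. It is therefore uniformly approximated by the minimum $\widetilde U_i(\beta)=\min_{1\le j\le J}(r_{ij}+\beta d_{ij})$ of its tangents on a fine grid starting at $0$. Here $r_{ij},d_{ij}\ge0$ and $r_{i1}=0$. For small $\rho>0$, put
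\[
l_{ij}=\Big\lceil\frac{r_{ij}}{\rho\log2}\Big\rceil,\qquad G_i(l)=\frac1\rho\min\{d_{ij}:l_{ij}\le l\},\qquad n=\max_{i,j}l_{ij}.
\]
Let $l$ be the length of the common prefix of a fixed string and a uniformly random string in $\{0,1\}^n$. Let $Z_i(\beta)=\E[e^{-\beta G_i(l)}]$. Since $\Prob[l\ge l_{ij}]=2^{-l_{ij}}$,
\[
\max_j2^{-l_{ij}}e^{-\beta d_{ij}/\rho}\le Z_i(\beta)\le\sum_j2^{-l_{ij}}e^{-\beta d_{ij}/\rho}.
\]
Hence $|-\rho\log Z_i-\widetilde U_i|\le\rho\log(2J)$.

\paragraph{The task.} A label is a tuple $(a,\xi,\kappa_1,\dots,\kappa_N)$ with independent entries. Here $a\sim\mathrm{Bernoulli}(\rho)$, the string $\xi$ is uniform on $\{0,1\}^n$, and each key $\kappa_i$ is uniform on $\{1,\dots,K\}$. An output is a triple $(s,\hat\kappa,\hat\xi)$ of an index $s\le N$, a key and a string. The loss is
\begin{itemize}
\item $0$ if $a=0$;
\item $G_s(l)$ if $a=1$ and $\hat\kappa=\kappa_s$, where $l$ is the length of the common prefix of $\xi$ and $\hat\xi$;
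\item $K$ otherwise.
\end{itemize}
Let $\F_i$ contain all maps from the representation $(\kappa_1,\dots,\kappa_i)$ to outputs.

\paragraph{Computing $V_i$.} For $s\le i$, consider the ensemble that outputs $(s,\kappa_s,\hat\xi)$ with $\hat\xi$ uniform. It has $k_\mu=Z_s$ on every user with $a=1$. Thus $V_i\le-\rho\log\max_{s\le i}Z_s$.

Conversely, a predictor in $\F_i$ matches a key $\kappa_s$ with $s>i$ only with probability $1/K$. So every $f\in\F_i$ has $\E[e^{-\beta\ell_f}\mid a=1]\le\max_{s\le i}Z_s+1/K+e^{-\beta K}$. By Jensen's inequality,
\[
V_i(\beta)\ge-\rho\log\Big(\max_{s\le i}Z_s(\beta)+1/K+e^{-\beta K}\Big).
\]
As $K\to\infty$, we get $V_i\to\min_{s\le i}(-\rho\log Z_s)$ for $\beta>0$, and both sides vanish at $\beta=0$. The convergence is uniform on $[0,B]$, because the functions are monotone and the limit is continuous. Letting $\rho\to0$ and then refining the grid, this limit tends uniformly to $\min_{s\le i}U_s$, which equals $U_i$ by (ii).
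\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
By \eqref{eq:deriv}, the social loss of a profile is $\int V'_{\bar\mu}\,d\nu$. If $\nu$ has density $\gamma e^{-\gamma\beta}$, then integration by parts shows that this equals $\gamma\,\Phi(\bar\mu)$. Lemma~\ref{lem:gen} now proves (a).

For (b), note that in a classification task $\Phi(\mu)=\E[\psi(q_\mu)]$ and the social loss is $\E[\chi(q_{\bar\mu})]$, where
\[
\psi(q)=-\int\log\big(q+(1-q)e^{-\beta}\big)\,\nu(d\beta)=\int_0^\infty s_t(q)\,\Prob[\beta>t]\,dt,\qquad
\chi(q)=\int s_t(q)\,\nu(dt).
\]
On $(0,1)$, both functions are continuously differentiable with negative derivatives. Both tend to $0$ as $q\to1$, and $\psi$ is strictly convex.

\paragraph{The ratio $\chi'/\psi'$ is not constant.} Suppose that it equals a constant $\gamma$. Then $\chi=\gamma\psi$. Consider the finite signed measure $\pi(dt)=\nu(dt)-\gamma\,\Prob[\beta>t]\,dt$. Substituting $u=q/(1-q)$ gives
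\[
\int\frac{e^{-t}}{e^{-t}+u}\,\pi(dt)=0\quad\text{for all }u>0 .
\]
Expanding in powers of $1/u$ for $u>1$ shows that $\int e^{-it}\,\pi(dt)=0$ for every integer $i\ge1$. By the Weierstrass approximation theorem in the variable $e^{-t}$, the measure $e^{-t}\pi(dt)$ is zero, so $\pi=0$. Thus $\nu$ has constant hazard rate and is exponential, which is a contradiction.

\paragraph{The task.} We can therefore pick rationals $q_1,q_2\in(0,1)$ such that $(\psi'(q_1),\psi'(q_2))$ and $(\chi'(q_1),\chi'(q_2))$ are linearly independent. Then there is a nearby rational point $(\tilde q_1,\tilde q_2)\in(0,1)^2$ with the following property. Along the segment from $(q_1,q_2)$ to $(\tilde q_1,\tilde q_2)$, the sum of $\psi$ over the two coordinates strictly decreases, and the sum of $\chi$ strictly increases. Let $n$ be a common denominator of the four numbers.

The users are the pairs $(g,u)\in\{1,2\}\times\mathbb Z_n$, with equal masses and distinct representations. With binary labels, every pattern of right and wrong is realized by a classifier. For $i\in\mathbb Z_n$, let $f^i$ be right on $(g,u)$ exactly when $(u-i)\bmod n<nq_g$. Define $\tilde f^i$ in the same way using $\tilde q_g$. Let $\F=\{f^i\}_i$ and $\F'=\F\cup\{\tilde f^i\}_i$.

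\paragraph{Equilibria.} Suppose that $\mu$ puts total weight $t$ on the classifiers $\tilde f^i$. Then $q_\mu$ has average $(1-t)q_g+t\tilde q_g$ on group $g$. It is constant on each group if $\mu$ is uniform within each of the two families. By strict convexity, every minimizer of $\Phi$ has $q_\mu$ constant on each group. For $\F$ we have $t=0$. For $\F'$, the choice of the segment forces $t=1$. By Lemma~\ref{lem:gen}, the equilibrium social loss rises from $\frac12(\chi(q_1)+\chi(q_2))$ to $\frac12(\chi(\tilde q_1)+\chi(\tilde q_2))$.

To make the Bayes risk fall strictly, add one user of mass $\zeta$ and scale the other masses by $1-\zeta$. Let every classifier in $\F$ be wrong on the new user. Let $\F'$ contain both extensions of each of its classifiers to the new user. The Bayes risk now falls by at least $\zeta$. The minimizing $q_\mu$ on the original users is unchanged, so the social loss still rises when $\zeta$ is small.
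\end{proof}

\end{document}
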